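\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\ridge}{\mathsf{Ridge}}
\allowdisplaybreaks

\title{Imaginary Risk Parameters and Rate-Optimal Regret Bounds\\
for Static Risk Measures in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online reinforcement learning (RL) in linear Markov decision
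processes (MDPs) when the objective is a static risk measure of the return,
such as the conditional value-at-risk (CVaR) at level $\tau$. The known
$\sqrt K$ regret bound for this problem confines rewards to a finite grid, and
it scales as $1/\tau$ where the lower bound scales as $1/\sqrt\tau$. We remove
both limitations. Our first algorithm is written in terms of the exponential Bellman equation, which
Fei, Yang, Chen and Wang used for the entropic risk measure. At imaginary risk
parameters, it splits the Bellman backup for any Lipschitz utility into linear
regressions that share one design matrix. A chaining argument leads to a bonus that decays in
both the amount of data and the frequency, and to $\tilde O(\sqrt K)$ regret
over $K$ episodes with real-valued rewards. A localized variant attains
$\tilde O(\sqrt{K/\tau})$ regret for CVaR in polynomial time. We prove that both
exponents are optimal.
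\end{abstract}

\section{Introduction}

An agent that manages a portfolio or a course of treatment is often judged by
its worst episodes. A standard objective for such an agent is the CVaR of the
return $R\in[0,1]$,
\[
\cvar_\tau(\pi)=\max_{z\in[0,1]}\Big\{z-\frac1\tau\E_\pi[(z-R)_+]\Big\},
\]
which is the mean of the lowest $\tau$-fraction of outcomes under the policy
$\pi$ \cite{ru}. It is a \emph{static} risk measure: it is applied once, to the
whole return.

In tabular MDPs, the optimal CVaR regret over $K$ episodes grows as
$\sqrt{K/\tau}$ \cite{wks,chen26}. Less is known for linear MDPs \cite{jin}, the
basic model of RL with large state spaces. With $d$ features, horizon $H$, and
rewards restricted to a grid of $M$ values, the bound of \cite{czwh} has the
informal form
\[
\reg(K)\lesssim\frac1\tau\sqrt{\mathrm{poly}(d,H,M)\cdot K}.
\]
The rewards of a linear MDP are linear in the features, so they generally fill
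an interval. Rounding them to $M$ values adds a term of order $K/M$, and the
resulting rate is at best $K^{2/3}$. Even on a grid, the dependence on $\tau$ is
quadratically worse than in the tabular case. To our knowledge, it has remained
open whether either loss is necessary.

We show that neither is. There are two obstacles. First, an optimal policy must
remember the reward collected so far. Value functions therefore depend on a
continuous variable and have infinitely many parameters. Second, the rate
$1/\sqrt\tau$ calls for regression weighted by variance, and the correct weights
depend on the same continuous variable.

For the first obstacle we use chaining, in a form that resembles the approach of Fei, Yang, Chen and Wang
\cite{fei}. They analyze the entropic risk measure through the
\emph{exponential Bellman equation}, in which the reward acts by multiplication,
and they match the bonus to the shrinking range of the quantity being estimated.
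We observe that the Fourier coefficients of the value function of \emph{any}
Lipschitz utility obey this equation, with imaginary risk parameters. The range
now shrinks with the frequency. An algorithm that enforces this decay can
estimate all frequencies at almost the statistical cost of one. For the second
obstacle we localize the construction, and we show that $\tilde O(d)$ weightings
represent the whole continuum.

Our contributions are as follows.
\begin{enumerate}
\item We obtain regret $\tilde O(L\sqrt{d^3H^2K})$, with real-valued rewards, for
every risk measure that is a supremum of $L$-Lipschitz expected utilities. This
covers optimized certainty equivalents, mean--variance, and spectral risk
measures with bounded spectrum.
\item For CVaR, we give a polynomial-time algorithm with regret
$\tilde O(d^{9/4}H\sqrt{K/\tau})$ for all $K$ and $\tau$. It needs no condition on
the law of the return.
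\item We prove a lower bound of order $d\sqrt{K/\tau}$. This settles the
dependence of the minimax regret on $K$ and $\tau$, up to logarithms.
\end{enumerate}

\section{Related works}

Dynamic programming for CVaR on an augmented state space goes back to \cite{bo}.
Tabular regret bounds for static risk measures are given in \cite{bastani,wks}.
The rate $\sqrt{K/\tau}$ is proved in \cite{wks} under a density condition, which
\cite{chen26} removes by a self-bounding argument for the expected shortfall.
The last step of our proof of Theorem~\ref{thm:cvar} is an argument of that kind.

With function approximation, the closest work is \cite{czwh}. Besides the result
quoted above, it gives general bounds in terms of covering numbers of model or
policy classes, and these are not controlled by $d$ in our setting. The work of
\cite{zhao} gives sample complexity bounds for CVaR in low-rank MDPs with a finite
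model class. The reduction of \cite{wlks} handles optimized certainty equivalents
and is applied there to block MDPs with discrete rewards. The entropic risk
measure \cite{fyw,fei} and iterated CVaR \cite{icvar} have optimal Markov
policies, so the obstacles above do not arise for them.

Several of our tools have precedents. The link between the exponential Bellman
equation and the return distribution is noted in \cite[Appendix A]{fei}. Its
imaginary version is used for policy evaluation in \cite{farahmand}, and
utilities are expanded in exponentials in \cite{ld}. Our concentration lemma is a
chaining argument \cite{dudley,vdg}, and chaining is built into a regression
algorithm in \cite{gg}. Regression weights that combine variance and uncertainty
appear in \cite{zg}, and first-order regret bounds for risk-neutral linear MDPs
appear in \cite{wagenmaker}.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and
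$\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. The map $\Pi_{[p,q]}$ projects onto $[p,q]$.
The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides
logarithms. We let $\cN(\cF,\epsilon)$ be the least size of a subset of $\cF$ that
is an $\epsilon$-net in the supremum norm. For $K\ge2$ and $\delta\in(0,1]$, we set
\[
J=\lceil\log_2K\rceil,\qquad \iota=\log(2dHK/\delta),\qquad \gamma=cd\iota^{3/2},
\]
where $c$ is a large universal constant.

\section{Problem background}

\subsection{Episodic linear MDP}

The MDP has a measurable state space, a set of $A<\infty$ actions, horizon $H$,
and a fixed initial state $s_1$. The agent knows a feature map
$\phi(s,a)\in\R^d$ with $\|\phi\|\le1$. Transitions and rewards are given by
\[
P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad
r_h(s,a)=r_h^0(s,a)+\phi(s,a)^\top\theta_h\in[0,1].
\]
Here $r_h^0$ is a known measurable function, while $\theta_h$ and the signed
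measures $\mu_h$ are unknown. As usual, $\|\theta_h\|\le\sqrt d$ and
$\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for bounded measurable real $f$.

The case $r^0=0$ is the model of \cite{jin}. Random rewards whose joint law with
the next state is linear in $\phi$ are also covered: store the reward in the next
state and pay it one step later through $r^0$.

Following \cite{wks}, we assume that $R=\sum_hr_h(s_h,a_h)\le1$ almost surely under
every policy. Without this normalization, one rescales and our upper bounds are
multiplied by $H$. Policies may be randomized and may depend on the history.

\subsection{RL with static risk measures}

Let $\cU$ be a known bounded family of $L$-Lipschitz functions on $[0,1]$. The
objective is
\begin{equation}\label{eq:rho}
\rho(\pi)=\sup_{u\in\cU}\E_\pi[u(R)].
\end{equation}
A single function gives expected utility. A family
$\{z+g(\cdot-z):z\in[0,1]\}$ gives an optimized certainty equivalent \cite{bt}.
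Examples are mean--variance, with $g(t)=t-\lambda t^2$, and CVaR, with
$g(t)=-(-t)_+/\tau$ and $L=1/\tau$. A spectral risk measure
$\int\cvar_\alpha\,\nu(d\alpha)$ also has the form \eqref{eq:rho}, with
$L=\int\alpha^{-1}\nu(d\alpha)$.

\paragraph{Augmented Bellman equations.}
Let $\cL$ be the set of $2$-periodic, $1$-Lipschitz functions from $\R$ to $[0,1]$.
For an $L$-Lipschitz $u$, let $\bar u\in\cL$ be the even periodic extension of
$(u-\min u)/L$. With $y$ denoting the reward collected so far, define
\[
(\T_hV)(s,a,y)=\E_{s'\sim P_h(\cdot\mid s,a)}\big[V(s',y+r_h(s,a))\big].
\]
The optimal values for $\bar u$ satisfy $V_{H+1}(s,y)=\bar u(y)$,
$Q_h=\T_hV_{h+1}$ and $V_h=\max_aQ_h$. As functions of $y$, they all lie in $\cL$.

\paragraph{Exponential Bellman equation.}
For the entropic risk measure with real parameter $\beta$, the equation used in
\cite{fei} is
$e^{\beta Q_h(s,a)}=\E_{s'}[e^{\beta r_h(s,a)}e^{\beta V_{h+1}(s')}]$.
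The variable $y$ is absent because shifting $e^{\beta y}$ only multiplies it by a
constant. This remains true for complex $\beta$. Put $\beta_n=\mathrm{i}\pi n$ and
$f[n]=\frac12\int_{-1}^1f(y)e^{-\beta_ny}\,dy$ for $n\in\mathbb Z$. A change of
variables turns $Q_h=\T_hV_{h+1}$ into
\begin{equation}\label{eq:exp}
Q_h(s,a)[n]=\E_{s'}\big[e^{\beta_nr_h(s,a)}\,V_{h+1}(s')[n]\big]
=e^{\beta_nr_h(s,a)}\,\phi(s,a)^\top\!\int V_{h+1}(s')[n]\,\mu_h(ds').
\end{equation}
Each frequency thus requires one $d$-dimensional regression, and all frequencies
have the same covariates.

If the agent uses the policy $\pi^k$ in episode $k$, its regret is
\[
\reg(K)=\sum_{k\in[K]}[\rho^*-\rho(\pi^k)],\qquad \rho^*=\sup_\pi\rho(\pi).
\]

\section{Analysis of RL with static risk measures}

\subsection{Mechanism of existing analysis}

We first explain informally where the rate $K^{2/3}$ comes from. The regression
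target $V_{h+1}$ depends on the data, so the analysis of \cite{jin} takes a union
bound over a fine net of possible targets. If $y$ takes about $M$ values, a target
has about $dM$ parameters, and the bonus must grow by a factor $\sqrt M$. Adding
the rounding error and suppressing $d,H,L$ gives
\[
\reg(K)\lesssim\sqrt{MK}+K/M,
\]
whose minimum over $M$ is of order $K^{2/3}$. The loss arises because every
parameter is charged in full, although most describe only fine details of the
target.

\subsection{Refined approach via imaginary risk parameters}

Equation \eqref{eq:exp} lets us sort the parameters by their effect. For
$\ell\ge1$ and $N=2^{\ell+1}$, let $(\alpha_0,\dots,\alpha_N)$ be the unit vector
with $\alpha_j\propto\sin\frac{(j+1)\pi}{N+2}$, extended by zeros. Set
\[
\lambda_\ell(n)=\sum_j\alpha_j\alpha_{j+|n|},\qquad\lambda_0=0,\qquad
\psi_\ell=\lambda_\ell-\lambda_{\ell-1},\qquad
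\Delta_\ell f(y)=\sum_n\psi_\ell(n)f[n]e^{\beta_ny}.
\]
The $\lambda_\ell$ are the classical Fej\'er--Korovkin multipliers. We call
$\Delta_\ell f$ the $\ell$th \emph{band} of $f$. It involves only
$|n|\le2^{\ell+1}$, and Fact~\ref{fact:band} shows that for $f\in\cL$,
\begin{equation}\label{eq:band}
\|\Delta_\ell f\|_\infty\le3\cdot2^{-\ell},\qquad
\Big\|f-\sum_{\ell\in[J]}\Delta_\ell f\Big\|_\infty\le2^{-J}.
\end{equation}

Suppose each estimated band is truncated to the range in \eqref{eq:band}. Then only
about $2^\ell$ frequencies affect the estimate at resolution $2^{-\ell}$. Their cost
in the union bound is multiplied by their size, so the factor $\sqrt M$ becomes
\[
\sum_{\ell\ge1}2^{-\ell}\sqrt{2^\ell}\lesssim1.
\]
Maximization over actions mixes the frequencies. It is harmless because it
preserves $\cL$ and does not increase distances in the supremum norm.

\section{Algorithms}

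\subsection{Overview of algorithms}

In episode $k$, write $\phi_h^j=\phi(s_h^j,a_h^j)$ for $j<k$. Given a target $f$ and
a positive function $v$ on the unit ball, $\ridge_h(f,v)$ returns the pair
$(w,\Sigma)$ with
\[
\Sigma=I+\sum_{j<k}\frac{\phi_h^j(\phi_h^j)^\top}{v(\phi_h^j)},\qquad
w=\Sigma^{-1}\sum_{j<k}\frac{\phi_h^jf(s_{h+1}^j)}{v(\phi_h^j)}.
\]
Let $\hat\theta_h$ be the vector of least norm that fits the observed rewards
exactly, and let $\hat r_h=\Pi_{[0,1]}(r_h^0+\phi^\top\hat\theta_h)$. The vector
$\theta_h-\hat\theta_h$ is orthogonal to every $\phi_h^j$ with $j<k$, and its norm is
at most $\sqrt d$. Hence, for every $\Sigma$ of the above form,
\begin{equation}\label{eq:reward}
|\hat r_h-r_h|(s,a)\le\sqrt d\,\|\phi(s,a)\|_{\Sigma^{-1}}.
\end{equation}

Algorithm~\ref{alg:one} is imaginary exponential value iteration (IEVI).
Lines~\ref{l:reg} and~\ref{l:band} estimate Equation \eqref{eq:exp} band by band.
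Line~\ref{l:G} adds bonuses and truncates, and Line~\ref{l:Q} restores the Lipschitz
property. The algorithm searches a finite family $\cU_0$ of $L$-Lipschitz functions
that are linear between consecutive multiples of $2^{-J}$. We choose $\cU_0$ within
Hausdorff distance $2L/K$ of $\cU$ in the supremum norm, which is possible by the
Arzel\`a--Ascoli theorem.

\begin{algorithm}[t]
\caption{IEVI (here $\phi$ stands for $\phi(s,a)$)}\label{alg:one}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\For{$u\in\cU_0$, starting from $V_{H+1}(s,y)=\bar u(y)$, and step $h=H,\dots,1$}
\State $(w[n],\Lambda_h)\gets\ridge_h(V_{h+1}(\cdot)[n],1)$ for $|n|\le2^{J+1}$
\label{l:reg}
\State $B_\ell(s,a,y)\gets\mathrm{Re}\sum_n\psi_\ell(n)\,e^{\beta_ny}\,
e^{\beta_n\hat r_h(s,a)}\phi^\top w[n]$ for $\ell\in[J]$\label{l:band}
\State $b_\ell(s,a)\gets\gamma\,2^{-\ell/2}\|\phi\|_{\Lambda_h^{-1}}$ for $\ell\in[J]$
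\State $G\gets\sum_{\ell\in[J]}\Pi_{[-3\cdot2^{-\ell},\,3\cdot2^{-\ell}]}(B_\ell+b_\ell)
+\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}+2^{-J}$\label{l:G}
\State $Q_h(s,a,y)\gets\Pi_{[0,1]}\min_{y'\in2^{-J}\mathbb Z}\{G(s,a,y')+|y-y'|\}$;\quad
$V_h\gets\max_aQ_h$\label{l:Q}
\EndFor
\State Keep the iterates of a function $u^k\in\cU_0$ that maximizes $\min u+L\,V_1(s_1,0)$
\State From $y_1=0$, play $a_h\in\arg\max_aQ_h(s_h,a,y_h)$ and set $y_{h+1}=y_h+r_h(s_h,a_h)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} is dyadic shortfall value iteration (DSVI), and it is
specific to CVaR. It tracks the part $z$ of a target return that has not yet been
earned, and it minimizes the expected shortfall. The corresponding backup is
\[
(\T_h^-W)(s,a,z)=\E_{s'\sim P_h(\cdot\mid s,a)}[W(s',z-r_h(s,a))].
\]
Let $\cZ=2^{-J}\mathbb Z\cap[0,1)$ and $[z]_\ell=2^{-\ell}\lfloor2^\ell z\rfloor$. The
role of the $\ell$th band is played by the increment from $[z]_{\ell-1}$ to
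$[z]_\ell$. Line~\ref{l:G2} truncates this increment to a range of length at most
$2^{-\ell}$.

\begin{algorithm}[t]
\caption{DSVI}\label{alg:two}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\For{step $h=H,\dots,1$, starting from $W_{H+1}(s,z)=z_+$,}
\For{$z\in\cZ$, starting from $v\equiv1$, and round $t=0,\dots,J$}
\State $(w_z,\Sigma_z)\gets\ridge_h(W_{h+1}(\cdot,z),v)$\label{l:reg2}
\State $v(\phi)\gets\min\{v(\phi),\ (\phi^\top w_z)_++\gamma\|\phi\|_{\Sigma_z^{-1}}+1/K\}$
\label{l:v}
\EndFor
\State $q(\phi,z)\gets\phi^\top w_z-2\gamma\|\phi\|_{\Sigma_z^{-1}}$ and
$G_0(\phi,z)\gets0$ for $z\in\cZ$\label{l:q}
\State $G_\ell(\phi,z)\gets G_{\ell-1}(\phi,z)+\Pi_{[0,\,[z]_\ell-[z]_{\ell-1}]}
\big(q(\phi,[z]_\ell)-G_{\ell-1}(\phi,z)\big)$ for $\ell\in[J]$\label{l:G2}
\State $Q_h(s,a,z)\gets\max_{z'\in\cZ}\big[G_J(\phi(s,a),z')-(z'-z+\hat r_h(s,a))_+\big]_+$;\quad
$W_h\gets\min_aQ_h$\label{l:Q2}
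\EndFor
\State Choose $z_1\in\arg\max_{z\in\cZ}\{z-W_1(s_1,z)/\tau\}$
\State Play $a_h\in\arg\min_aQ_h(s_h,a,z_h)$ and set $z_{h+1}=z_h-r_h(s_h,a_h)$
\EndFor
\end{algorithmic}
\end{algorithm}

Both algorithms store only parameters and evaluate functions only at observed
states. In IEVI, each $V_h(s,\cdot)$ is piecewise linear with polynomially many
pieces per period, so its Fourier coefficients have closed forms. Thus DSVI uses
$\mathrm{poly}(d,H,A,K)$ arithmetic operations and evaluations of elementary
functions, and IEVI uses $|\cU_0|\cdot\mathrm{poly}(d,H,A,K)$. One can take
$|\cU_0|=1$ for expected utility and $|\cU_0|\lesssim K$ for an optimized certainty
equivalent. For a general family, $|\cU_0|$ may be exponential in $K$.

\subsection{Bonus that decays in frequency}

\paragraph{Motivation of the decay.}
The doubly decaying bonus of \cite{fei} shrinks with the visit count and with the
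step $h$, since the range of the exponential value shrinks with $h$. In Equation
\eqref{eq:exp} the multiplier $e^{\beta_nr_h}$ has modulus one, so the range is the
same at every step. It shrinks across bands instead. Band $\ell$ has range
$2^{-\ell}$ and pays $2^{\ell/2}$ for the union bound, which gives
$b_\ell\propto2^{-\ell/2}\|\phi\|_{\Lambda_h^{-1}}$. These bonuses add up to one
ordinary elliptical bonus.

\paragraph{Comparison with the variance-weighted bonus.}
For CVaR, the relevant shortfalls have mean of order $\tau$. A Fourier band does not
benefit from this, because it also involves larger targets, whose shortfall is
large. DSVI therefore builds its estimate at $z$ from the points $[z]_\ell\le z$ and
uses separate regression weights at each point. This produces about $K$ design
matrices, too many to analyze one at a time. However, the optimal expected shortfall
is linear in $\phi$ and monotone in $z$. Lemma~\ref{lem:blocks} uses these two
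properties to reduce the analysis to $\tilde O(d)$ matrices.

\section{Main results}

\begin{thm}\label{thm:gen}
There is a universal constant $c$ such that, for every objective \eqref{eq:rho},
every $K\ge2$ and every $\delta\in(0,1]$, with probability at least $1-\delta$
Algorithm~\ref{alg:one} satisfies
\[
\reg(K)\lesssim L\sqrt{d^3H^2K}\,\log^2(2dHK/\delta).
\]
\end{thm}

\begin{thm}\label{thm:cvar}
There is a universal constant $c$ such that, for $\rho=\cvar_\tau$ with any
$\tau\in(0,1]$, every $K\ge2$ and every $\delta\in(0,1]$, with probability at least
$1-\delta$ Algorithm~\ref{alg:two} satisfies
\[
\reg(K)\lesssim d^{9/4}H\sqrt{K/\tau}\,\log^{11/4}(2dHK/\delta).
\]
\end{thm}

\begin{thm}\label{thm:low}
Let $\rho=\cvar_\tau$, $d,H\ge2$ and $K\ge d^2/\tau$. For every algorithm there is a
linear MDP on which
\[
\E[\reg(K)]\ge\frac{d-1}{23}\sqrt{K/\tau}.
\]
\end{thm}

The proofs are in Appendices~\ref{app:gen}, \ref{app:cvar} and~\ref{app:low}. For
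$u(x)=x$ and unnormalized rewards, Theorem~\ref{thm:gen} gives
$\tilde O(\sqrt{d^3H^4K})$, the risk-neutral bound of \cite{jin}. So that bound
extends to every objective \eqref{eq:rho} at the cost of the factor $L$ and
logarithms.

Compared with \cite{czwh}, both upper bounds remove the reward grid, and
Theorem~\ref{thm:cvar} also replaces $1/\tau$ by $1/\sqrt\tau$. The second improvement
applies even when rewards are discrete. Taking $\delta=1/K$,
Theorems~\ref{thm:cvar} and~\ref{thm:low} show that for fixed $d,H\ge2$ and
$K\ge d^2/\tau$, the minimax CVaR regret is $\sqrt{K/\tau}$ up to logarithms. We do not
determine the optimal exponents of $d$ and $H$.

\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

A superscript $k$ marks the iterates and the trajectory of episode $k$, and $\E_k$
denotes expectation given the earlier episodes. Define
\[
\epsilon_h^k=(Q_h^k-\T_hV_{h+1}^k)(s_h^k,a_h^k,y_h^k)\in[-1,1].
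\]
We work on the event of Lemma~\ref{lem:sand}. For each $u\in\cU_0$, the iterates
satisfy $V_h\ge Q_h\ge\T_hV_{h+1}$. Hence $V_h(s_h,y_h)$ is a supermartingale under any
policy $\pi$, and $\E_\pi[\bar u(R)]\le V_1(s_1,0)$. The choices of $\cU_0$ and $u^k$
then give
\[
\rho^*-\rho(\pi^k)\le\frac{4L}K+L\big(V_1^k(s_1,0)-\E_{\pi^k}[\bar u^k(R)]\big)
=\frac{4L}K+L\sum_{h\in[H]}\E_k[\epsilon_h^k].
\]
The equality is a telescoping sum, since $\pi^k$ is greedy for $Q^k$.

Apply Fact~\ref{fact:std}(b) to $|\epsilon_h^k|$ for each $h$. Outside a further event
of probability $He^{-\iota}\le\delta/2$, Lemma~\ref{lem:sand}, the Cauchy--Schwarz
inequality and Fact~\ref{fact:std}(a) yield
\[
\sum_k\E_k[\epsilon_h^k]\le14\gamma\sum_k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}+6+2\iota
\le14\gamma\sqrt{4dK\iota}+6+2\iota.
\]
Summing over $h$ proves the theorem.\qed

\subsection{Auxiliary lemmas}

\begin{fact}\label{fact:std}
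(a) If $x_k\in\R^d$, $\|x_k\|^2\le K$ and $\Sigma_k=I+\sum_{j<k}x_jx_j^\top$, then
$\sum_{k\in[K]}\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}\le4d\iota$.

(b) Let $X_k\in[0,1]$ be determined by the first $k$ episodes. Each of the following
holds with probability at least $1-e^{-\iota}$:
\[
\sum_k\E_kX_k\le2\sum_kX_k+2\iota,\qquad \sum_kX_k\le2\sum_k\E_kX_k+\iota.
\]
\end{fact}
\begin{proof}
By \cite[Lemma 11]{aps}, the sum in (a) is at most
$2\log\det\Sigma_{K+1}\le2d\log(1+K^2)$. For (b), we have $e^{-x}\le1-x/2$ and
$e^x\le1+2x$ on $[0,1]$. So $\exp\sum_k(\E_kX_k/2-X_k)$ and $\exp\sum_k(X_k-2\E_kX_k)$
have mean at most one, and Markov's inequality applies.
\end{proof}

\begin{fact}\label{fact:band}
The operator $\Delta_\ell$ commutes with shifts and has norm at most $2$ on continuous
$2$-periodic functions. Every $f\in\cL$ satisfies \eqref{eq:band}.
\end{fact}
\begin{proof}
Let $S_\ell$ be the operator with multipliers $\lambda_\ell$, so that $S_0=0$ and
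$\Delta_\ell=S_\ell-S_{\ell-1}$. For $\ell\ge1$ we have $S_\ell f(y)=\E f(y+T)$, where
$T$ has density $\frac12|\sum_j\alpha_je^{\mathrm i\pi jt}|^2$ on $[-1,1]$. This gives the
first claim. For $0\le j\le N$ we have
$\alpha_{j-1}+\alpha_{j+1}=2\cos(\frac\pi{N+2})\alpha_j$, so
$\E\cos\pi T=\lambda_\ell(1)=\cos\frac\pi{N+2}$. Therefore
\[
\E|T|\le\E|\sin(\pi T/2)|\le\sqrt{(1-\E\cos\pi T)/2}=\sin\frac{\pi}{2(N+2)}\le2^{-\ell}.
\]
Thus $\|S_\ell f-f\|_\infty\le2^{-\ell}$ for $f\in\cL$. This also holds for $\ell=0$,
and \eqref{eq:band} follows.
\end{proof}

For a fixed step $h$, we abbreviate
\[
\phi_j=\phi_h^j,\qquad w_f=\int f\,d\mu_h,\qquad P_jf=\phi_j^\top w_f,\qquad
\xi_j(f)=f(s_{h+1}^j)-P_jf.
\]
The next lemma uses one exponential moment per scale, with a parameter inversely
proportional to the range at that scale.

\begin{lem}\label{lem:chain}
Let $\cF$ be a fixed class of $[0,1]$-valued functions of the state, and let $\cG$ be
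a fixed class of $[-1,1]$-valued functions on the unit ball. Suppose that $D'\ge1$,
$\log\cN(\cG,1/K)\le D'$, and $\log\cN(\cF,2^{-\ell})\le2^\ell D'$ for $\ell\in[J]$.
With probability at least $1-Je^{-D'}$, for all $k\in[K]$, $f\in\cF$ and $g\in\cG$,
\[
\sum_{j<k}g(\phi_j)\xi_j(f)\le\sum_{j<k}g(\phi_j)^2P_jf+25JD'.
\]
\end{lem}
\begin{proof}
Fix minimal nets. Let $\tilde f_\ell$ be a point of the $2^{-\ell}$-net nearest to $f$,
and put $f_\ell=(\tilde f_\ell-3\cdot2^{-\ell})_+$ and $f_0=0$. Then
\[
(f-4\cdot2^{-\ell})_+\le f_\ell\le(f-2\cdot2^{-\ell})_+\qquad(0\le\ell\le J).
\]
Hence $e_\ell=f_\ell-f_{\ell-1}$ takes values in $[0,6\cdot2^{-\ell}]$. As $f$ varies,
$e_\ell$ ranges over at most $\exp(2^{\ell+1}D')$ functions.

Fix one such $e_\ell$ and one $g$ in the net of $\cG$. Put $\beta=2^\ell/6$ and
$X_j=\beta g(\phi_j)e_\ell(s_{h+1}^j)\in[-1,1]$. Condition on everything observed
before $s_{h+1}^j$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\beta e_\ell\le1$, the
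conditional mean of $e^{X_j}$ is at most
$\exp(\beta g(\phi_j)P_je_\ell+\beta g(\phi_j)^2P_je_\ell)$. Ville's inequality and a
union bound show that, with probability at least $1-e^{-D'}$, for all $k$ and all such
$e_\ell$ and $g$,
\[
\sum_{j<k}\big[g(\phi_j)\xi_j(e_\ell)-g(\phi_j)^2P_je_\ell\big]
\le\frac{(2^{\ell+1}+2)D'}{\beta}\le18D'.
\]
Sum over $\ell\in[J]$ and use $\sum_\ell e_\ell=f_J\le f$. Replacing $f_J$ by $f$ costs
at most $4$, because $0\le f-f_J\le4/K$. Passing from the net to all of $\cG$ costs at
most $3$. Finally, $18JD'+7\le25JD'$.
\end{proof}

Set $D=\gamma^2/(10^4J)$. In the rest of this subsection, the constants hidden by
$\lesssim$ do not depend on $c$. Since $c^2d^2\iota^2\lesssim D$, any quantity that is
$\lesssim d^2\iota^2\log c$ is at most $D$ once $c$ is large. We also take $c$ so large
that $\gamma\ge12\sqrt d$, $D\ge1$ and $HJ^2e^{-D}\le\delta/2$.

Let $\cW$ consist of the constant $1$ and all functions
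\[
v(\phi)=\min\Big\{1,\ \min_{t\in[J]}\big[(\phi^\top w_t)_++\gamma\|M_t\phi\|+1/K\big]\Big\},
\qquad\|w_t\|\le K^2,\quad\|M_t\|_{\mathrm{op}}\le1.
\]
They take values in $[1/K,1]$. Every weight function that either algorithm passes to
$\ridge_h$ lies in $\cW$, with matrices of the form $M_t=\Sigma^{-1/2}$.

\begin{lem}\label{lem:noise}
Let $p\in[1,2K]$, and let $\cF$ be a fixed class of $[0,1]$-valued functions with
$\log\cN(\cF,\epsilon)\le pD/\epsilon$ for $\epsilon\in[2^{-J},1]$. With probability at
least $1-Je^{-D}$, the following holds for all $k\in[K]$, $f\in\cF$ and $v\in\cW$. If
the matrix $\Sigma$ returned by $\ridge_h(f,v)$ satisfies
\begin{equation}\label{eq:valid}
v(\phi_j)\ge P_jf\quad\text{and}\quad
v(\phi_j)\ge\min\{1,\sqrt p\,\gamma\|\phi_j\|_{\Sigma^{-1}}\}\qquad\text{for all }j<k,
\end{equation}
then $\big\|\sum_{j<k}\phi_j\xi_j(f)/v(\phi_j)\big\|_{\Sigma^{-1}}\le\sqrt p\,\gamma/8$.
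\end{lem}
\begin{proof}
Put $\Gamma=25JpD=p\gamma^2/400$, and let
\[
\cG=\{\phi\mapsto\Pi_{[-1,1]}(\phi^\top x/v(\phi)):\ \|x\|\le\sqrt\Gamma,\ v\in\cW\}.
\]
This class has $O(Jd^2)$ real parameters. Their ranges and Lipschitz constants are
polynomial in $K,d,\gamma$, so $\log\cN(\cG,1/K)\lesssim d^2\iota^2\log c$. We may
therefore work on the event of Lemma~\ref{lem:chain} with $D'=pD$.

Take any $x$ with $\|x\|_\Sigma=\sqrt\Gamma$. Put $t_j=\phi_j^\top x/v(\phi_j)$ and
$g_j=\Pi_{[-1,1]}t_j$, and note that $\sum_jt_j^2v(\phi_j)\le\Gamma$. The first
condition in \eqref{eq:valid} and Lemma~\ref{lem:chain} give
$\sum_jg_j\xi_j(f)\le2\Gamma$. By the second condition, $t_j=g_j$ whenever
$v(\phi_j)<1$. When $v(\phi_j)=1$, we have $|t_j-g_j|=(|t_j|-1)_+\le t_j^2/4$. Since
$|\xi_j(f)|\le1$, it follows that $\sum_jt_j\xi_j(f)\le9\Gamma/4$. Maximizing over $x$
bounds the norm by $\frac94\sqrt\Gamma\le\sqrt p\,\gamma/8$.
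\end{proof}

If $(w,\Sigma)=\ridge_h(f,v)$, then $\Sigma(w-w_f)=\sum_j\phi_j\xi_j(f)/v(\phi_j)-w_f$.
Consequently,
\begin{equation}\label{eq:ridge}
\|w-w_f\|_\Sigma\le\Big\|\sum_{j<k}\frac{\phi_j\xi_j(f)}{v(\phi_j)}\Big\|_{\Sigma^{-1}}
+\sqrt d\,\|f\|_\infty.
\end{equation}

We now define two fixed classes that contain all iterates. In both,
$\|\hat\theta_h\|\le\sqrt d$ is arbitrary. The class $\cV_1$ consists of $\cL$ and all
functions $V_h$ produced by Lines~\ref{l:band}--\ref{l:Q} of Algorithm~\ref{alg:one}
from parameters $\|w[n]\|\le K$ and $\Lambda_h\succeq I$. The class $\cV_2$ consists of
$z_+$ and all functions $W_h$ produced by Lines~\ref{l:q}--\ref{l:Q2} of
Algorithm~\ref{alg:two} from parameters $\|w_z\|\le K^2$ and $\Sigma_z\succeq I$, on the
domain $z\le1$.

\begin{lem}\label{lem:cover}
For $i\in\{1,2\}$ and $\epsilon\in[4^{-J},1]$, we have
$\log\cN(\cV_i,\epsilon)\lesssim(d^2\iota\log c)/\epsilon$.
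\end{lem}
\begin{proof}
The standard grid construction gives $\log\cN(\cL,\epsilon)\lesssim1/\epsilon$. The
choice of $h$ adds $\log H$, so we fix $h$. Put
$\ell_0=\min\{J,\lceil\log_2(12/\epsilon)\rceil\}$. By truncation, the total
contribution of the levels $\ell>\ell_0$ to $G$, or to $G_J$, varies by at most
$\epsilon/2$ over all parameters.

In Algorithm~\ref{alg:one}, the remaining terms depend only on $\hat\theta_h$,
$\Lambda_h^{-1/2}$, and $w[n]$ for $|n|\le2^{\ell_0+1}$. In Algorithm~\ref{alg:two},
$\hat r_h$ and $G_{\ell_0}$ depend only on $\hat\theta_h$ and the pairs
$(w_z,\Sigma_z^{-1/2})$ with $z$ a multiple of $2^{-\ell_0}$. In each case there are
$O(d^2/\epsilon)$ real parameters, with ranges and Lipschitz constants polynomial in
$K,d,\gamma$. We can therefore split their range into
$\exp(O(d^2\iota\log c/\epsilon))$ cells, on each of which these terms vary by at most
$\epsilon/2$ in total.

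The later operations are maxima, minima and projections, which do not increase
distances in the supremum norm. So any two functions from the same cell are within
$\epsilon$, and one function per cell forms a net.
\end{proof}

\begin{lem}\label{lem:sand}
With probability at least $1-\delta/2$, all iterates of Algorithm~\ref{alg:one}
satisfy, for all $(s,a,y)$,
\[
0\le(Q_h-\T_hV_{h+1})(s,a,y)\le7\gamma\|\phi(s,a)\|_{\Lambda_h^{-1}}+3/K.
\]
\end{lem}
\begin{proof}
Every $V\in\cV_1$ has $V(s,\cdot)\in\cL$. By Fact~\ref{fact:band}, the class
\[
\cF_\ell=\Big\{\tfrac12+\tfrac{2^\ell}6\,\Delta_\ell V(\cdot,y):\ V\in\cV_1,\ y\in[-1,1]\Big\}
\]
is $[0,1]$-valued. Moving both $V$ and $y$ by $2^{-\ell}\epsilon$ moves a member by at
most $\epsilon$. Lemma~\ref{lem:cover} thus gives
$\log\cN(\cF_\ell,\epsilon)\le2^\ell D/\epsilon$ for $\epsilon\in[2^{-J},1]$.

Apply Lemma~\ref{lem:noise} for each $(h,\ell)$ with $p=2^\ell$. The total failure
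probability is at most $HJ^2e^{-D}\le\delta/2$, and \eqref{eq:valid} is automatic for
$v\equiv1$. Since $\xi_j$ is linear and vanishes on constants, \eqref{eq:ridge} bounds
the regression error for any target $\Delta_\ell V(\cdot,y)$, in the norm
$\|\cdot\|_{\Lambda_h}$, by
\[
6\cdot2^{-\ell}\cdot2^{\ell/2}\gamma/8+3\cdot2^{-\ell}\sqrt d\le\gamma2^{-\ell/2}.
\]

Fix $(s,a)$, and put $f(y)=\E_{s'\sim P_h(\cdot\mid s,a)}V_{h+1}(s',y)$. Then $f\in\cL$
and $\T_hV_{h+1}=f(y+r_h)$. By linearity, $B_\ell(s,a,y)$ is the ridge prediction for
the target $\Delta_\ell V_{h+1}(\cdot,y+\hat r_h)$. Hence
$|B_\ell-\Delta_\ell f(y+\hat r_h)|\le b_\ell$. The true band lies in the truncation
interval, so
\[
0\le\Pi_{[-3\cdot2^{-\ell},\,3\cdot2^{-\ell}]}(B_\ell+b_\ell)-\Delta_\ell f(y+\hat r_h)
\le2b_\ell.
\]
Summing over $\ell$ and using \eqref{eq:band}, \eqref{eq:reward} and
$\sum_{\ell\ge1}2^{-\ell/2}\le5/2$, we get
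\[
0\le G(s,a,y)-f(y+r_h)\le7\gamma\|\phi(s,a)\|_{\Lambda_h^{-1}}+2/K.
\]
Because $f$ is $1$-Lipschitz, every term of the minimum in Line~\ref{l:Q} is at least
$f(y+r_h)$. The grid point nearest to $y$ gives the upper bound with an extra $1/K$.
The projection onto $[0,1]$ preserves both inequalities.
\end{proof}

\section{Proof of Theorem~\ref{thm:cvar}}\label{app:cvar}

Let $\cM$ be the set of nondecreasing $1$-Lipschitz functions on $(-\infty,1]$ that
vanish on $(-\infty,0]$. Since $0\le G_J(\phi,z)\le z$, the iterates $Q_h^k$ and $W_h^k$
lie in $\cM$ as functions of $z$. The same holds for the optimal shortfalls
\[
W_{H+1}^*(s,z)=z_+,\qquad W_h^*=\min_a\T_h^-W_{h+1}^*.
\]
Under any policy, $W_h^*(s_h,z_h)$ is a submartingale that ends at $(z_1-R)_+$. Define
\[
\epsilon_h^k=(\T_h^-W_{h+1}^k-Q_h^k)(s_h^k,a_h^k,z_h^k),\quad
F_h^k=(\T_h^-W_{h+1}^*)(s_h^k,a_h^k,z_h^k),\quad
Z_k=\E_{\pi^k}[(z_1^k-R)_+].
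\]
The submartingale property gives $\E_kF_h^k\le Z_k$. Telescoping gives
\[
\mathcal E:=\sum_k\big[Z_k-W_1^k(s_1,z_1^k)\big]=\sum_{k,h}\E_k[\epsilon_h^k].
\]

We work on the event of Lemma~\ref{lem:conf}. By Lemma~\ref{lem:sand2},
$W_1^k(s_1,z)\le W_1^*(s_1,z)\le\E_\pi[(z-R)_+]$ for every $\pi$. Rounding $z$ down to
$\cZ$ in the definition of CVaR loses at most $1/K$. Thus
$\rho^*\le z_1^k-W_1^k(s_1,z_1^k)/\tau+1/K$, while $\rho(\pi^k)\ge z_1^k-Z_k/\tau$.
Comparing $z_1^k$ with the candidate $z=0$ also shows that $W_1^k(s_1,z_1^k)\le\tau$.
Therefore
\begin{equation}\label{eq:self}
\reg(K)\le\mathcal E/\tau+1,\qquad\sum_kZ_k\le\mathcal E+\tau K.
\end{equation}

Let $\Xi=d^{9/2}\iota^{11/2}$ and $\eta=\sqrt{\Xi/(\tau K)}$. If $\eta>1/(8H)$, then
$\reg(K)\le K\le8H\sqrt{\Xi K/\tau}$ and we are done. Otherwise, for each $h$, apply the
first inequality of Fact~\ref{fact:std}(b) to $|\epsilon_h^k|$ and the second to $F_h^k$.
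They fail with total probability at most $2He^{-\iota}\le\delta/2$. Together with
Lemma~\ref{lem:sum}, they give
\[
\sum_k\E_k[\epsilon_h^k]\le4\eta\sum_kZ_k+C\,\Xi/\eta
\]
for a universal constant $C$. Summing over $h$ and using \eqref{eq:self},
\[
\mathcal E\le4H\eta(\mathcal E+\tau K)+CH\,\Xi/\eta.
\]
Since $4H\eta\le1/2$, we obtain $\mathcal E\lesssim H\sqrt{\Xi\tau K}$. The theorem
follows from \eqref{eq:self}.\qed

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:conf}
With probability at least $1-\delta/2$, every pair $(w,\Sigma)$ computed in
Line~\ref{l:reg2} of Algorithm~\ref{alg:two} satisfies $\|w-w_f\|_\Sigma\le\gamma$, where
$f=W_{h+1}^k(\cdot,z)$ is its target.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:cover}, we may apply Lemma~\ref{lem:noise} at each step with $p=1$ and
$\cF=\{W(\cdot,z):W\in\cV_2,\ z\in\cZ\}$. Whenever \eqref{eq:valid} holds,
\eqref{eq:ridge} gives $\|w-w_f\|_\Sigma\le\gamma/8+\sqrt d\le\gamma$.

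We verify \eqref{eq:valid} by induction on the round. It holds for $v\equiv1$. Suppose it
holds in a round with output $(w,\Sigma)$. Then, at each $\phi_j$, both terms of the
minimum in Line~\ref{l:v} are at least $P_jf$ and at least
$\min\{1,\gamma\|\phi_j\|_{\Sigma^{-1}}\}$. As $v$ can only decrease, the next matrix
dominates $\Sigma$. So \eqref{eq:valid} holds in the next round.
\end{proof}

From now on, $\Sigma_z$ denotes the matrix from the last round.

\begin{lem}\label{lem:sand2}
Assume the event of Lemma~\ref{lem:conf}. Fix $(k,h,s,a)$ and $z\le1$, and put
$x=z-r_h(s,a)$. The difference $(\T_h^-W_{h+1}^k-Q_h^k)(s,a,z)$ is zero if $x\le0$.
Otherwise it lies between $0$ and
\[
4\gamma\max_{z'\in\cZ,\,z'\le x}\|\phi(s,a)\|_{\Sigma_{z'}^{-1}}+1/K.
\]
Moreover, $W_h^k\le W_h^*$.
\end{lem}
\begin{proof}
We suppress the argument $\phi=\phi(s,a)$. Put $f(\cdot)=\E_{s'}W_{h+1}^k(s',\cdot)\in\cM$,
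$\hat x=z-\hat r_h(s,a)$ and $\sigma=|x-\hat x|$. The exact backup equals $f(x)$.
Lemma~\ref{lem:conf} and \eqref{eq:reward} give, for $z'\in\cZ$,
\[
\sigma\le\gamma\|\phi\|_{\Sigma_{z'}^{-1}},\qquad
f(z')-3\gamma\|\phi\|_{\Sigma_{z'}^{-1}}\le q(z')\le f(z')-\sigma.
\]

Line~\ref{l:G2} implies $G_\ell(z')\le\max\{G_{\ell-1}(z'),q([z']_\ell)\}$. As $f$ is
nondecreasing, $G_J(z')\le(f(z')-\sigma)_+$. Also $f(z')-(z'-\hat x)_+\le f(\hat x)$,
since $f\in\cM$. Hence
\[
0\le Q_h^k(s,a,z)\le(f(\hat x)-\sigma)_+\le f(x).
\]
This proves nonnegativity and the claim for $x\le0$. Backward induction on $h$ then gives
$W_h^k\le W_h^*$.

For $x>0$, let $z'$ be the largest point of $\cZ$ with $z'\le x$, and let $\Omega$ be the
maximum in the statement. Line~\ref{l:G2} implies
\[
G_\ell(z')\ge\min\big\{q([z']_\ell),\ G_{\ell-1}(z')+[z']_\ell-[z']_{\ell-1}\big\}.
\]
Starting from $G_0=0=f(0)$ and using the Lipschitz property, induction gives
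$G_\ell(z')\ge f([z']_\ell)-3\gamma\Omega$. Therefore
$Q_h^k(s,a,z)\ge G_J(z')-\sigma\ge f(x)-1/K-4\gamma\Omega$.
\end{proof}

For the remaining lemmas, fix $h$ and write $\phi_k=\phi_h^k$. Let $\Phi$ be the range of
the feature map, and let $w^*(z)=\int W_{h+1}^*(s',z)\,\mu_h(ds')$. For $\phi\in\Phi$, the
function $z\mapsto\phi^\top w^*(z)$ is nonnegative and nondecreasing.

\begin{lem}\label{lem:blocks}
There are an integer $m\lesssim d\iota$ and a partition of $\cZ$ into at most $m$ blocks
of consecutive points such that, for all $z,z'$ in the same block and all $\phi\in\Phi$,
\[
\phi^\top w^*(z')\le\sqrt m\,\big(\phi^\top w^*(z)+1/K\big).
\]
\end{lem}
\begin{proof}
Choose $m\lesssim d\iota$ with $2^m>(1+(m+1)K^2)^d$. Scan $\cZ$ upwards. Start a new block
at the first point $z'$ where the inequality fails for some $\phi$, with $z$ the first
point of the current block. By monotonicity, the resulting blocks have the stated
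property.

Suppose there are more than $m$ blocks. Let $x_i$ be the value of $w^*$ at the first point
of block $i$, and put $\Theta_i=K^{-2}I+\sum_{j\le i}x_jx_j^\top$. For $i\in[m]$, take the
$\phi$ that started block $i+1$. Since $0\le\phi^\top x_j\le\phi^\top x_i$ for $j\le i$,
\[
\|\phi\|_{\Theta_i}^2\le K^{-2}+m(\phi^\top x_i)^2\le m(\phi^\top x_i+1/K)^2
<(\phi^\top x_{i+1})^2.
\]
The Cauchy--Schwarz inequality gives $\|x_{i+1}\|_{\Theta_i^{-1}}>1$, so
$\det\Theta_{i+1}\ge2\det\Theta_i$. Thus $\det\Theta_{m+1}\ge2^mK^{-2d}$. On the other
hand, $\|x_j\|^2\le d$ gives $\det\Theta_{m+1}\le(K^{-2}+m+1)^d$. This contradicts the
choice of $m$.
\end{proof}

Let $\bar z_i$ be the last point of block $i$. For the analysis only, define
$\bar\Sigma_i^1=I$ and
\[
\omega_i^k=\min\{1,\gamma\|\phi_k\|_{(\bar\Sigma_i^k)^{-1}}\},\qquad
\bar v_i^k=\phi_k^\top w^*(\bar z_i)+2\omega_i^k+\frac1K,\qquad
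\bar\Sigma_i^{k+1}=\bar\Sigma_i^k+\frac{\phi_k\phi_k^\top}{\bar v_i^k}.
\]

\begin{lem}\label{lem:compare}
On the event of Lemma~\ref{lem:conf}, the matrices of episode $k$ satisfy
$\Sigma_z\succeq\frac12\bar\Sigma_i^k$ for every block $i$ and every $z\in\cZ$ with
$z\le\bar z_i$.
\end{lem}
\begin{proof}
Let $f=W_{h+1}^k(\cdot,z)$. By Lemma~\ref{lem:sand2}, $P_jf\le\phi_j^\top w^*(\bar z_i)$.
Suppose the matrix of some round satisfies $\Sigma\succeq\kappa\bar\Sigma_i^k$ with
$\kappa\in(0,1]$. For $j<k$ we have $\bar\Sigma_i^k\succeq\bar\Sigma_i^j$, so by
Lemma~\ref{lem:conf} the next weights satisfy
\[
v(\phi_j)\le\min\big\{1,\ P_jf+2\kappa^{-1/2}\gamma\|\phi_j\|_{(\bar\Sigma_i^j)^{-1}}+1/K\big\}
\le\kappa^{-1/2}\bar v_i^j.
\]
The next matrix therefore dominates $\sqrt\kappa\,\bar\Sigma_i^k$. In round $0$ we may take
$\kappa=1/K$, because $\bar v_i^j\ge1/K$. After $J$ more rounds,
$\kappa=K^{-2^{-J}}\ge K^{-1/K}\ge1/2$.
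\end{proof}

\begin{lem}\label{lem:sum}
There is a universal constant $C$ such that, on the event of Lemma~\ref{lem:conf}, for all
$\eta\in(0,1]$,
\[
\sum_k|\epsilon_h^k|\le\eta\sum_kF_h^k+C\,d^{9/2}\iota^{11/2}/\eta.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sand2}, $\epsilon_h^k\in[0,1]$, and it vanishes unless $z_{h+1}^k>0$. In
that case, let $i$ be the block containing the largest point of $\cZ$ that is at most
$z_{h+1}^k$. Write $\omega=\omega_i^k$ and $\bar v=\bar v_i^k$.
Lemmas~\ref{lem:sand2} and~\ref{lem:compare} give the first of the following bounds, and
Lemma~\ref{lem:blocks} gives the second:
\[
\epsilon_h^k\le6\omega+1/K,\qquad\bar v\le\sqrt m\,(F_h^k+2/K)+2\omega.
\]
Take $\lambda=\eta/(12\sqrt m)\le1/4$ in the inequality
$\omega\le\lambda\bar v+\omega^2/(4\lambda\bar v)$, and move $2\lambda\omega$ to the left.
This yields
\[
\epsilon_h^k\le\eta F_h^k+\frac3K+\frac{36\sqrt m}{\eta}\cdot\frac{\omega^2}{\bar v}.
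\]
Since $\omega^2/\bar v\le1\le\gamma^2$, Fact~\ref{fact:std}(a) with
$x_k=\phi_k/\sqrt{\bar v_i^k}$ gives, for each fixed block $i$,
\[
\sum_k\frac{(\omega_i^k)^2}{\bar v_i^k}
\le\gamma^2\sum_k\min\big\{1,\|x_k\|^2_{(\bar\Sigma_i^k)^{-1}}\big\}\le4\gamma^2d\iota.
\]
There are at most $m$ blocks, so
$\sum_k\epsilon_h^k\le\eta\sum_kF_h^k+3+144\,m^{3/2}\gamma^2d\iota/\eta$. Finally,
$m^{3/2}\gamma^2d\iota\lesssim d^{9/2}\iota^{11/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We combine the rare-failure instances of \cite{wks} with the standard hypercube
construction for linear bandits. The states are $0$ and $1$, with $s_1=0$. The actions are
$a\in\{\pm1\}^{d-1}$, and $\phi(s,a)=(1,a)/\sqrt d$. The only reward is
$r_2(s,a)=r_2^0(s,a)=s$. Put $\kappa=\sqrt{\tau/(128K)}$, so that $(d-1)\kappa\le\tau/4$.
For $\zeta\in\{\pm1\}^{d-1}$, let
\[
\mu_1(\{0\})=\sqrt d\,(\tau/2,\,-\kappa\zeta),\qquad
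\mu_1(\{1\})=\sqrt d\,(1-\tau/2,\,\kappa\zeta).
\]
For $h\ge2$, use the same formulas with $\kappa$ replaced by $0$. By convexity, it suffices
to check the norm condition for $f$ with values $\pm1$, where it follows from
$(1-\tau)^2+4(d-1)\kappa^2\le1$.

If the first action is $a$, the return is $0$ with probability
$\tau/2-\kappa\zeta^\top a\in[\tau/4,3\tau/4]$, and $1$ otherwise. A policy with failure
probability $p\le\tau$ has CVaR equal to $1-p/\tau$. Hence
\[
\E_\zeta[\reg(K)]=\frac{2\kappa}{\tau}\sum_{k\in[K]}\sum_{i\in[d-1]}
\mathbb P_\zeta\big((a_1^k)_i\ne\zeta_i\big).
\]
Let $\zeta$ and $\zeta'$ differ only in coordinate $i$. For Bernoulli laws,
$\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the two laws of the
interaction have divergence at most $K\cdot64\kappa^2/\tau=1/2$. Pinsker's inequality bounds
their total variation distance by $1/2$. So, in each episode, the two error probabilities
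for coordinate $i$ sum to at least $1/2$. Averaging over $\zeta$, some instance satisfies
\[
\E_\zeta[\reg(K)]\ge\frac{2\kappa}\tau\cdot\frac{K(d-1)}4\ge\frac{d-1}{23}\sqrt{K/\tau}.
\]
This proves the theorem.\qed

\paragraph{Future directions.}
For CVaR, a factor $d^{5/4}H$ still separates the upper and lower bounds, apart from
logarithms. Of this, $d^{3/4}$ comes from the blocks of Lemma~\ref{lem:blocks}. Our covering
argument also uses the Lipschitz property and the fact that the return is a scalar. It does
not give square-root regret for quantile objectives or for utilities of many reward
coordinates.

\end{document}
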